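\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\re}{Re}

\title{The price of switching and of impulses\\ in infinite dimensional differential games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how small fixed charges change the Elliott--Kalton values of a
discounted zero-sum game with hybrid controls, driven by a contraction
semigroup $e^{-tA}$ on a Hilbert space. The drift and the running cost are
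bounded, Lipschitz and additively separated between the players, and the
discount exceeds the Lipschitz constant of the drift. For games without
impulses, the worst-case effect of switching costs of size $\eps$ has exactly
the order
\[
\sup_{s\in\R}\min\Big\{r(s),\sqrt{\eps|1+is|\,r(s)}\Big\},
\qquad r(s)=\|(1+is+A)^{-1}\|.
\]
Hence the finite dimensional rate $\sqrt\eps$ holds for all these games if and
only if the semigroup is analytic, and they have a common rate of convergence
if and only if it is norm continuous for $t>0$. In contrast, when switching is
free, adding a fixed charge $\delta$ to a proportional impulse cost changes the
values by $O(\delta^{1/3})$ for every contraction semigroup, and this exponent
cannot be improved in general. When both charges are present, the two upper
bounds add, up to a logarithmic factor.
\end{abstract}

\section{Introduction and preliminaries}

Zero-sum differential games in which a player pays for changing mode, or for
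displacing the state by an impulse, were studied in Euclidean space by Yong
\cite{Y1,Y2}. Games with continuous controls for semilinear evolution equations
were treated by Kocan, Soravia and \'Swi\c{e}ch \cite{KSS}. Shaiju and
Dharmatti \cite{SD} joined the two lines of work. In their game the state is
driven by a contraction semigroup on a Hilbert space, both players have
continuous and switching controls, and the minimizer also has impulses. Their
statements read the same for every generator.

What separates a switch or an impulse from a continuous control is its fixed
charge. It is therefore natural to ask how much small fixed charges change the
values, and whether the answer depends on the generator. The closest results
known to us concern one player. Capuzzo-Dolcetta and Evans \cite{CE} proved
convergence as switching costs vanish for ordinary differential equations, and
Barles and Jakobsen \cite{BJ} obtained the rate $\eps^{1/3}$ for finite
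dimensional diffusions. Sager, Bock and Diehl \cite{SBD} showed that a relaxed
control of an ordinary differential equation can be rounded on a mesh of size
$h$ with error $O(h)$. Balancing $h$ against the cost $\eps/h$ of the switches
gives the rate $\sqrt\eps$. Hante and Sager \cite{HS} extended this estimate to
semigroups under a differentiability hypothesis along the optimal trajectory.
Manns and Kirches \cite{MK} showed that convergence survives without that
hypothesis.

In this paper we answer the question for games with separated data. For
switching, we find the exact worst-case order for every contraction semigroup.
It is given by the decay of the resolvent along a vertical line. For impulses,
we find a rate that holds for all contraction semigroups at once. For the heat
equation both charges obey the square root law. For the wave and Schr\"odinger
equations, convergence can be arbitrarily slow as the switching cost vanishes,
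although the impulse charge obeys a cube root bound.

The rest of this section contains the assumptions and the main results. In \S2
we estimate the time regularity of trajectories. In \S3 we construct
nonanticipating maps that reduce the number of interventions, and deduce the
upper estimates. The lower estimates are proved in \S4, and \S5 contains
concluding remarks.

Let $\E\ne\{0\}$ be a real separable Hilbert space, let $-A$ generate a
strongly continuous contraction semigroup $S(t)$ on $\E$, and let $\lambda>0$.
Player $i$ has a compact metric control set $U^i$ and a set $D^i$ of $m_i$
modes. Impulses lie in a closed convex cone $K\subset\E$, and $K=\{0\}$ means
that there are none. A control of player 1, the maximizer, is $a=(u^1,d^1)$. A
control of player 2 is $b=(u^2,d^2,\xi)$. Here $u^i:[0,\infty)\to U^i$ is
measurable, and $d^i$ is a right continuous $D^i$-valued step function. The
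initial modes $d^i(0-)$ are prescribed and omitted from the notation. The
impulse control $\xi=\sum_j\xi_j1_{[\tau_j,\infty)}$ is a finite or infinite
sum with $0\le\tau_1<\tau_2<\cdots$ and $\xi_j\in K\setminus\{0\}$. We require
the quantities
\[
N(d^i)=\sum_{t:\,d^i(t)\ne d^i(t-)}e^{-\lambda t},\qquad
N(\xi)=\sum_je^{-\lambda\tau_j},\qquad
\mu(\xi)=\sum_je^{-\lambda\tau_j}\|\xi_j\|
\]
to be finite. The state is the right continuous mild solution of
\[
\dot y+Ay=f(y,u^1,d^1,u^2,d^2)+\dot\xi,\qquad y(0-)=x.
\]
We make the following assumptions on $f$, the running cost $k$, the switching
costs $c^i$ and the proportional impulse cost $l$, with a constant $M\ge1$.

\medskip\noindent
(A1) We have $f=f_1(y,u^1,d^1)+f_2(y,u^2,d^2)$ and
$k=k_1(y,u^1,d^1)+k_2(y,u^2,d^2)$. The functions $f_i,k_i$ are continuous,
bounded by $M$ and $M$-Lipschitz in $y$. The function $f$ is $L$-Lipschitz in
$y$, with $L<\lambda$.

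\medskip\noindent
(A2) The functions $c^i$ map $D^i\times D^i$ to $[0,1]$. The function
$l:K\to\R$ is positively homogeneous and subadditive, and
$\|v\|/M\le l(v)\le M\|v\|$ for $v\in K$.

\medskip
For $\eps,\delta\ge0$ the payoff is
\[
J^{\eps,\delta}(a,b)=\int_0^\infty e^{-\lambda t}k(y,u^1,d^1,u^2,d^2)\,dt
-\eps\Gamma^1+\eps\Gamma^2+\sum_je^{-\lambda\tau_j}\big(\delta+l(\xi_j)\big),
\]
where $\Gamma^i$ is the sum of $e^{-\lambda t}c^i(d^i(t-),d^i(t))$ over the
jumps of $d^i$. A map between control spaces is nonanticipating if, for every
$t$, controls that agree on $[0,t]$ have images that agree on $[0,t]$. For the
components $u^i$, agreement means equality almost everywhere. A strategy
$\alpha$ of player 1, or $\beta$ of player 2, is a nonanticipating map from the
opponent's controls to the player's own. The values are
\[
V_+^{\eps,\delta}(x)=\sup_\alpha\inf_bJ^{\eps,\delta}(\alpha(b),b),\qquad
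V_-^{\eps,\delta}(x)=\inf_\beta\sup_aJ^{\eps,\delta}(a,\beta(a)).
\]
When $K=\{0\}$ we write $V^\eps_\pm$. Either player may refrain from
intervening, so
\begin{equation}\label{bounded}
|V_\pm^{\eps,\delta}|\le2M/\lambda .
\end{equation}
Each statement about $V_\pm$ is meant for the two signs separately. We do not
use the existence of a value, and we impose no condition on loops of switches.

Put $z_s=1+is$ and $r(s)=\|(z_s+A)^{-1}\|\le1$, with the resolvent taken on the
complexification of $\E$. Define
\[
P(\eps)=\sup_{s\in\R}\min\Big\{r(s),\sqrt{\eps|z_s|r(s)}\Big\}.
\]
Fix a unit vector $x_*\in D(A)$ and put $\eps_0=(1+\|Ax_*\|)^{-2}$. The letter
$C$ denotes constants that depend only on $\lambda,L,M,m_1,m_2$, and $c$
denotes positive constants that depend only on $\lambda$. Neither depends on
$\E$ or $A$. We can now state the main results.

\begin{theorem}\label{T1}
Let $K=\{0\}$.
\begin{enumerate}
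\item[(i)] Under (A1) and (A2), for $x\in\E$ and $0<\eps\le\eps_0$,
\[
|V_\pm^\eps(x)-V_\pm^0(x)|\le C(1+\|x\|)P(\eps).
\]
\item[(ii)] For every $A$, $\lambda$ and $0<\eps\le\eps_0$ there is a game
satisfying (A1) and (A2), with $M=1$, $L=0$, $m_1=1$, $m_2=2$, for which
$V_\pm^\eps(0)-V_\pm^0(0)\ge cP(\eps)$.
\item[(iii)] Let $\psi$ be a positive function with
$\limsup_{\eps\downarrow0}P(\eps)/\psi(\eps)=\infty$. Then there is a single
game, with the same constants as in (ii), for which
$V_\pm^\eps(0)\to V^0_\pm(0)$ but
\[
\limsup_{\eps\downarrow0}\frac{V_\pm^\eps(0)-V_\pm^0(0)}{\psi(\eps)}=\infty .
\]
\end{enumerate}
\end{theorem}

Call a positive function $\psi$ a \emph{switching rate} for $A$ if
$V^\eps_\pm(x)-V^0_\pm(x)=O(\psi(\eps))$ as $\eps\downarrow0$, for every $x$
and every game satisfying (A1) and (A2) with $K=\{0\}$. The implied constant may
depend on $x$ and on the game.

\begin{corollary}\label{Cor}
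\begin{enumerate}
\item[(i)] For $0<\gamma\le1$, the function $\eps^{\gamma/(1+\gamma)}$ is a
switching rate if and only if $r(s)=O(|s|^{-\gamma})$ as $|s|\to\infty$.
\item[(ii)] The function $\sqrt\eps$ is a switching rate if and only if $S$ is
analytic. No switching rate is $o(\sqrt\eps)$.
\item[(iii)] There is a switching rate that tends to zero if and only if $S$ is
continuous in operator norm on $(0,\infty)$.
\end{enumerate}
\end{corollary}

\begin{theorem}\label{T2}
\begin{enumerate}
\item[(i)] Under (A1) and (A2), for $x\in\E$ and $0<\delta\le\eps_0$,
\[
0\le V_\pm^{0,\delta}(x)-V_\pm^{0,0}(x)\le C\min\{P(\delta),\delta^{1/3}\}.
\]
\item[(ii)] There is a contraction semigroup with the following property. For
each $\delta\in(0,1]$, some game satisfying (A1) and (A2), with $M=\lambda+2$,
$L=0$, $m_1=m_2=1$, has $V_\pm^{0,\delta}(0)-V_\pm^{0,0}(0)\ge c\delta^{1/3}$.
For one fixed such game, the difference is at least
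$c\delta^{1/3}/\log(e/\delta)$ for all $\delta\in(0,1]$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{T3}
Under (A1) and (A2), for $x\in\E$ and $0<\eps,\delta\le\eps_0$,
\[
|V_\pm^{\eps,\delta}(x)-V_\pm^{0,0}(x)|\le
C\Big(\|x\|+\log\frac e{P(\eps)}\Big)P(\eps)+C\min\{P(\delta),\delta^{1/3}\}.
\]
\end{theorem}

\begin{remark}
Every exponent in $(0,1/2]$ occurs. Let $A=(-\Delta)^\gamma-i\Delta$, with
$0<\gamma\le1$, on the complex $L^2$ space of a torus, regarded as a real
space. Its complexification is normal, with eigenvalues $\nu^\gamma\pm i\nu$,
where $\nu$ runs through the eigenvalues of $-\Delta$. Hence
$r(s)=O(|s|^{-\gamma})$, and this order is attained along $s=\nu$. The best
exponent for switching is therefore $\gamma/(1+\gamma)$. If instead $A$ is
skew-adjoint and unbounded, then $r=1$ on an unbounded set and $P\equiv1$.
\end{remark}

\begin{remark}
The separation in (A1) cannot simply be dropped. Take $f=0$, $K=\{0\}$,
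$D^i=\{\pm1\}$, $k=d^1d^2$, $c^1=0$ and $c^2=1$. The strategy $d^2=-d^1$ gives
$V^0_-=-1/\lambda$. If $d^1$ changes sign every $\eta$ time units, integration
by parts gives $|\int_0^\infty e^{-\lambda t}d^1d^2\,dt|\le\eta(1+2N(d^2))$. The
payoff is then at least $-\eta$ whenever $\eta\le\eps/2$. Thus $V_-^\eps\ge0$
for every $\eps>0$.
\end{remark}

\section{Time regularity of trajectories}

We first state four lemmas and then prove them. For functions on $[0,\infty)$
we write
\[
\|F\|_1=\int_0^\infty e^{-\lambda t}\|F\|\,dt,\quad
\|F\|_2^2=\int_0^\infty e^{-\lambda t}\|F\|^2dt,\quad
\Var F=\int_{[0,\infty)}e^{-\lambda t}|dF|,
\]
where $|dF|$ is the total variation measure. We also write
\[
(S*F)(t)=\int_0^tS(t-\tau)F(\tau)\,d\tau,\qquad
(S*dF)(t)=\int_{[0,t]}S(t-\tau)\,dF(\tau).
\]
Note that $\|F\|_1\le C\|F\|_2\le C\|F\|_\infty$ and
$\|S*F\|_1\le\|F\|_1/\lambda$.

The estimates involve a time scale $h$ and an error level $p$ such that
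\begin{equation}\label{hp}
0<h\le1,\qquad h/2\le p\le1,\qquad
\min\{1,h|z_s|\}\,r(s)\le p\quad\text{for all }s\in\R.
\end{equation}

\begin{lemma}\label{L1}
If $0<\eps\le\eps_0$, then $P(\eps)\ge\sqrt\eps/2$, and \eqref{hp} holds with
$p=P(\eps)$ and $h=\eps/(2p)$.
\end{lemma}

The next three lemmas assume \eqref{hp}. Put $\bar t=\min\{t,1\}$ and
$\omega(t)=\min\{1,p/\bar t\,\}$.

\begin{lemma}\label{L2}
Let $0\le\eta\le h$.
\begin{enumerate}
\item[(i)] If $G$ is bounded and measurable and $Y=S*G$, then
$\|Y(\cdot+\eta)-Y\|_2\le Cp\|G\|_2$.
\item[(ii)] $\|S(t)(I-S(\eta))\|\le C\omega(t)$ for $t>0$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{L3}
Let $W:[0,\infty)\to\E$ be either Lipschitz with $W(0)=0$, or a right
continuous step function with $W(0-)=0$. Then
\[
\|S*dW\|_1\le Cp\big(\Var W+\|W\|_\infty/h\big).
\]
\end{lemma}

To treat initial states outside $D(A)$ we use a mesh that is finer near $t=0$.
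Let
\[
t_n=\int_0^{nh}\min\{\tau,1\}\,d\tau,\qquad
I_n=[t_n,t_{n+1}),\qquad \ell_n=t_{n+1}-t_n\qquad(n\ge0).
\]
We have $t_n\ge nh-1/2$ and $\min\{1,nh\}^2\le2\bar t_n$. Also
$\ell_{n+1}\le3h\min\{1,nh\}$ for $n\ge1$. Hence
\begin{equation}\label{mesh}
\ell_n\le\ell_{n+1}\le h,\qquad
\sum_ne^{-\lambda t_n}\le C/h,\qquad
\ell_{n+1}\le5h\,\bar t_n^{\,1/2}\quad(n\ge1).
\end{equation}
Define the subadditive functional
\[
\osc y=\sum_{n\ge0}\ \inf_{v\in\E}\int_{t_n}^{t_{n+2}}e^{-\lambda t}\|y(t)-v\|\,dt .
\]

\begin{lemma}\label{L4}
Under (A1), every trajectory of the game satisfies $\osc y\le C\Theta$, where
\begin{equation}\label{Theta}
\Theta=p\big(1+\|x\|+\mu(\xi)\log(e/p)\big).
\end{equation}
\end{lemma}

The proof of Lemma~\ref{L2}(i) is de Simon's Plancherel argument for maximal
regularity \cite{dS}. Part (ii) is a quantitative form of You's theorem
\cite{You}. Related passages from resolvent bounds to semigroup bounds in
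Hilbert space can be found in \cite{RSS,W}.

\begin{proof}[Proof of Lemma~\ref{L1}]
Testing on $x_*$ gives $r(s)\ge(|z_s|+\|Ax_*\|)^{-1}$. Choose $s$ with
$|z_s|=\eps^{-1/2}\ge1+\|Ax_*\|$. Then $r(s)\ge\sqrt\eps/2$ and
$\eps|z_s|r(s)\ge\eps/2$. So $\sqrt\eps/2\le p\le1$, and
$h\le\sqrt\eps\le\min\{1,2p\}$. Now let $s$ be arbitrary. If $r(s)>p$, the
definition of $P$ gives $\eps|z_s|r(s)\le p^2$, that is, $h|z_s|r(s)\le p/2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{L2}]
(i) Extend $Y$ by zero to $t<0$ and let $\zeta=\lambda/2+is$. The Laplace
transform of $Y-Y(\cdot-\eta)$ at $\zeta$ is
$(1-e^{-\zeta\eta})(\zeta+A)^{-1}\hat G(\zeta)$. Since
$\|(\zeta+A)^{-1}\|\le2/\lambda$, the resolvent identity gives
$\|(\zeta+A)^{-1}\|\le Cr(s)$. Also
$|1-e^{-\zeta\eta}|\le C\min\{1,h|z_s|\}$. By \eqref{hp} and Plancherel's
theorem, $\|Y-Y(\cdot-\eta)\|_2\le Cp\|G\|_2$. A shift by $\eta\le1$ costs at
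most the factor $e^{\lambda/2}$.

(ii) Let $t\le1$ and $v\in\E$. Apply (i) to $G=1_{[0,t/2]}S(\cdot)v$, for which
$Y(\tau)=(t/2)S(\tau)v$ when $\tau\ge t/2$. The function
$\tau\mapsto\|S(\tau)(I-S(\eta))v\|$ is nonincreasing. Integrating only over
$[t/2,t]$, we obtain
\[
(t/2)^{3/2}\|S(t)(I-S(\eta))v\|\le Cp\,(t/2)^{1/2}\|v\| .
\]
Contractivity gives the case $t>1$, and also the bound $2$ for all $t$.
\end{proof}

We shall split vectors into a part that dies out quickly and a part that moves
slowly. Set
\[
B=\frac1h\int_0^hS(\eta)\,d\eta,\qquad H=(I-B)^2,\qquad T=I-H=B(2I-B).
\]
These operators commute with $S$. Moreover $\|T\|\le3$, the range of $T$ lies
in $D(A)$, and $AT=h^{-1}(I-S(h))(2I-B)$. By Lemma~\ref{L2}(ii),
$\|S(t)H\|\le\|S(t/2)(I-B)\|^2\le C\omega(t)^2$. Integrating this bound, and
applying Lemma~\ref{L2}(ii) to $AT$, we get
\begin{equation}\label{split}
\int_0^\infty e^{-\lambda t}\|S(t)H\|\,dt\le Cp,\qquad
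\|S(t)AT\|\le C\omega(t)/h .
\end{equation}

\begin{proof}[Proof of Lemma~\ref{L3}]
Let $Z=S*dW$. By \eqref{split} and Fubini's theorem, $\|HZ\|_1\le Cp\Var W$.
Put $G=(2I-B)W/h$ and $Y=S*G$. Integration by parts gives
\begin{align*}
TZ(t)&=TW(t)-(S*ATW)(t)=TW(t)-(I-S(h))Y(t)\\
&=TW(t)+Y(t+h)-Y(t)-\int_t^{t+h}S(t+h-\tau)G(\tau)\,d\tau .
\end{align*}
We have $\|G\|_\infty\le3\|W\|_\infty/h$ and $h\le2p$. So Lemma~\ref{L2}(i)
yields $\|TZ\|_1\le Cp\|W\|_\infty/h$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{L4}]
Taking $v=0$ shows that $\osc F\le2\|F\|_1$. Suppose that $F$ is right
continuous and locally of bounded variation. Taking $v=F(t_n)$ bounds the $n$th
term of $\osc F$ by
\begin{equation}\label{local}
C\ell_{n+1}\int_{(t_n,t_{n+2})}e^{-\lambda t}|dF| .
\end{equation}
In particular $\osc F\le Ch\Var F$. Now write $y=S*G+S(\cdot)x+S*d\xi$, where
$\|G\|_\infty\le2M$. We treat the three terms in turn.

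Let $Y=S*G$ and $Y_h(t)=h^{-1}\int_0^hY(t+\eta)\,d\eta$. Lemma~\ref{L2}(i)
gives $\|Y-Y_h\|_1\le Cp$ and $\|\dot Y_h\|_1\le Cp/h$. Hence $\osc Y\le Cp$.

By \eqref{split}, $\osc S(\cdot)Hx\le Cp\|x\|$. The term $n=0$ of
$\osc S(\cdot)Tx$ is at most $Ch\|x\|$. By \eqref{mesh}, \eqref{split} and
\eqref{local}, the other terms have sum at most
\[
C\int_0^\infty e^{-\lambda t}\,h\,\bar t^{\,1/2}\,\frac{p\|x\|}{h\,\bar t}\,dt
\le Cp\|x\| .
\]

Finally let $Z=S*d\xi$. By \eqref{split}, $\|HZ\|_1\le Cp\mu(\xi)$ and
\[
h\Var(TZ)\le\mu(\xi)\Big(3h+C\int_0^\infty e^{-\lambda t}\omega(t)\,dt\Big)
\le C\mu(\xi)\,p\log(e/p).
\]
Adding these estimates proves the lemma.
\end{proof}

\section{Upper estimates}

Throughout this section we assume (A1) and (A2). We use the following form of
Gronwall's inequality. Suppose that $\tilde y-y=S*F+Z$, where $F$ is bounded,
$\|F(t)\|\le L\|\tilde y(t)-y(t)\|$ and $\|Z\|_1<\infty$. Then
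$\|\tilde y-y\|_1$ is finite and at most
$(L/\lambda)\|\tilde y-y\|_1+\|Z\|_1$. Hence
\begin{equation}\label{gron}
\|\tilde y-y\|_1\le C\|Z\|_1 .
\end{equation}

The first lemma is a delayed version of the classical chattering construction.

\begin{lemma}\label{L5}
Assume \eqref{hp} and let $i\in\{1,2\}$. There is a nonanticipating map
$Q_i:(u^i,d^i)\mapsto(\tilde u^i,\tilde d^i)$ with $N(\tilde d^i)\le C/h$ and
the following property. If $(u^i,d^i)$ is replaced by its image and all other
components of $(a,b)$ are kept, then $\int_0^\infty e^{-\lambda t}k\,dt$
changes by at most $C\Theta$.
\end{lemma}

\begin{proof}
Write $w=(u^i,d^i)$. Cut $I_n$ into the finitely many half-open intervals on
which $d^i$ is constant. Translate these intervals, together with the values of
$w$ on them, so that they tile $I_n'=[t_{n+1},t_{n+1}+\ell_n)\subset I_{n+1}$.
Arrange them by mode, and chronologically within each mode. This defines
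$\tilde w$ on $\bigcup_nI_n'$. The remaining set has measure
$\ell_0+\sum_n(\ell_{n+1}-\ell_n)\le h$. On that set we use a fixed point of
$U^i$ and the initial mode. The resulting map is nonanticipating, and
$\tilde d^i$ has at most $m_i+1$ jumps in each $I_n$. By \eqref{mesh},
$N(\tilde d^i)\le C/h$.

Let $y$ and $\tilde y$ be the trajectories before and after the replacement. By
Lemma~\ref{L4} there are $y_n\in\E$ with
\[
\sum_n\int_{t_n}^{t_{n+2}}e^{-\lambda t}\|y-y_n\|\,dt\le C\Theta .
\]
Let $g=(f_i,k_i)$, with values in $\E\times\R$. Put $q=g(y_n,w)$ on $I_n$. Put
$\tilde q=g(y_n,\tilde w)$ on $I_n'$, and $\tilde q=0$ off $\bigcup_nI_n'$. By
construction $\int_{I_{n+1}}\tilde q=\int_{I_n}q$. Hence
$W(t)=\int_0^t(\tilde q-q)$ satisfies $W(t_{n+1})=-\int_{I_n}q$. It follows that
$\|W\|_\infty\le Ch$, and clearly $\Var W\le C$. Since $g$ is bounded and
Lipschitz in $y$,
\[
g(y,\tilde w)-g(y,w)=\dot W+\rho,\qquad\|\rho\|_1\le C(\Theta+h)\le C\Theta .
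\]

Denote the components in $\E$ and $\R$ by the subscripts $f$ and $k$. By the
separation in (A1), estimate \eqref{gron} applies with $Z=S*dW_f+S*\rho_f$.
Lemma~\ref{L3} then gives $\|\tilde y-y\|_1\le C\Theta$. The running cost
changes by at most
\[
2M\|\tilde y-y\|_1+\|\rho_k\|_1
+\Big|\lambda\int_0^\infty e^{-\lambda t}W_k\,dt\Big|\le C\Theta .
\qedhere
\]
\end{proof}

For impulses we use two constructions. The first delays and merges them. The
second never delays an impulse: it either discards it or rescales it. The
second is modelled on greedy approximation in Hilbert space \cite{Jo} and on
extremal aiming \cite{KS}.

\begin{lemma}\label{L6}
Let $0<h\le1$. Let $\eta=p$, where $p$ satisfies \eqref{hp}, or let
$\eta=\sqrt h$. In either case there is a nonanticipating map
$\xi\mapsto\tilde\xi$ between impulse controls such that, with
$\tilde b=(u^2,d^2,\tilde\xi)$ and for all $x,a,b$,
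\[
N(\tilde\xi)\le C\mu(\xi)/h,\qquad
J^{0,0}(a,\tilde b)\le J^{0,0}(a,b)+C\eta\,(1+\mu(\xi)).
\]
\end{lemma}

\begin{proof}
Write $\mu=\mu(\xi)$. Impulses equal to zero are omitted from $\tilde\xi$.

\emph{Case 1: $\eta=p$.} Store the impulses $\xi_j$ as they arrive. As soon as
the sum of the norms of the stored impulses is at least $h$, apply their sum
and empty the store. Each application uses up impulses of total norm at least
$h$, all requested at the same time or earlier. Hence $N(\tilde\xi)\le\mu/h$.
By subadditivity and discounting, neither $\mu$ nor the total proportional cost
increases. The step function $W=\xi-\tilde\xi$ has $\|W\|_\infty\le h$ and
$\Var W\le2\mu$. By \eqref{gron} with $Z=-S*dW$ and Lemma~\ref{L3},
$\|\tilde y-y\|_1\le Cp(1+\mu)$. The claim follows because $k$ is Lipschitz.

\emph{Case 2: $\eta=\sqrt h$.} We work in $\E\times\R$ with the contraction
semigroup $\hat S(t)=S(t)\oplus1$. Put $v_j=(\xi_j,l(\xi_j))$. We choose
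multipliers $\sigma_j\ge0$ recursively, and apply the impulse $\sigma_j\xi_j$
at time $\tau_j$. Let
\[
X(t)=\sum_{\tau_j\le t}(1-\sigma_j)\hat S(t-\tau_j)v_j,\qquad
\zeta_j=\Big\langle X(\tau_j-)+v_j,\frac{v_j}{\|v_j\|}\Big\rangle .
\]
If $\zeta_j<h$, take $\sigma_j=0$. The jump of $\|X\|^2$ at $\tau_j$ is then
\[
2\zeta_j\|v_j\|-\|v_j\|^2\le2h\|v_j\| .
\]
If $\zeta_j\ge h$, take $\sigma_j=\zeta_j/\|v_j\|$. The jump is then
\[
-(\zeta_j-\|v_j\|)^2\le2h\|v_j\|-h^2 .
\]
Indeed, the right side is nonnegative if $\|v_j\|\ge h/2$, and otherwise
$(\zeta_j-\|v_j\|)^2\ge(h-\|v_j\|)^2$. This rule is nonanticipating.

Between the times $\tau_j$ the norm of $X$ does not increase. So if $n(t)$
counts the impulses applied in $[0,t]$, then
\[
\|X(t)\|^2+h^2n(t)\le2h\sum_{\tau_j\le t}\|v_j\| .
\]
Multiply by $\lambda e^{-\lambda t}$ and integrate. This gives
\[
\lambda\|X\|_2^2+h^2N(\tilde\xi)\le2h(1+M)\mu .
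\]
Hence $N(\tilde\xi)\le C\mu/h$ and $\|X\|_1\le C\sqrt h\,(1+\mu)$.

Write $X=(X_\E,X_\R)$. By \eqref{gron} with $Z=-X_\E$, the running cost changes
by at most $C\|X\|_1$. By homogeneity of $l$ and Tonelli's theorem,
\[
\sum_je^{-\lambda\tau_j}l(\sigma_j\xi_j)
=\sum_je^{-\lambda\tau_j}l(\xi_j)-\lambda\int_0^\infty e^{-\lambda t}X_\R\,dt .
\]
So the proportional cost changes by at most $\lambda\|X\|_1$. In particular
$\mu(\tilde\xi)<\infty$, by (A2).
\end{proof}

\begin{lemma}\label{L7}
Let $J,J'$ be payoffs with values $V_\pm,V_\pm'$, and let $\kappa>0$ and
$\eta\in\R$.
\begin{enumerate}
\item[(i)] Suppose that $Q$ is a nonanticipating self-map of the controls of
player 2, and that $J'(a,Qb)\le\kappa J(a,b)+\eta$ for all $a,b$. Then
$V'_\pm\le\kappa V_\pm+\eta$.
\item[(ii)] Suppose that $Q$ is a nonanticipating self-map of the controls of
player 1, and that $J'(Qa,b)\ge\kappa J(a,b)-\eta$ for all $a,b$. Then
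$V'_\pm\ge\kappa V_\pm-\eta$.
\end{enumerate}
\end{lemma}

\begin{proof}
We prove (i); part (ii) follows by exchanging the players. If $\beta$ is a
strategy, then so is $Q\circ\beta$. This gives the claim for $V_-$. If $\alpha$
is a strategy, then so is $\alpha\circ Q$, and
\[
\inf_bJ'(\alpha(b),b)\le\inf_bJ'(\alpha(Qb),Qb)
\le\kappa\inf_bJ(\alpha(Qb),b)+\eta\le\kappa V_++\eta .
\qedhere
\]
\end{proof}

When player 1 pays nothing for switching, the payoff controls the size of the
impulses. Indeed, by (A1) and (A2),
\begin{equation}\label{mass}
\mu(\xi)\le MJ^{0,\delta}(a,b)+2M^2/\lambda\qquad(\delta\ge0).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{T2}(i)]
The lower bound is clear. Apply Lemma~\ref{L6} with $\eta=P(\delta)$ and
$h=\delta/(2\eta)$, as Lemma~\ref{L1} permits, or with $\eta=\delta^{1/3}$ and
$h=\delta^{2/3}$. In both cases $\delta/h\le2\eta$, so
\[
J^{0,\delta}(a,\tilde b)\le J^{0,0}(a,b)+C\eta\,(1+\mu(\xi)).
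\]
Insert \eqref{mass}, and apply Lemma~\ref{L7}(i) and \eqref{bounded}.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{T1}(i) and \ref{T3}]
Take $p=P(\eps)$ and $h=\eps/(2p)$. Let $Q_2$ act on $b$ without changing
$\xi$. A player who uses $Q_i$ pays at most $C\eps/h\le Cp$ for switching, and
the opponent's switching costs only help that player. Lemma~\ref{L5} therefore
gives
\begin{equation}\label{two}
J^{\eps,\delta}(a,Q_2b)\le J^{0,\delta}(a,b)+C\Theta,\qquad
J^{\eps,\delta}(Q_1a,b)\ge J^{0,\delta}(a,b)-C\Theta .
\end{equation}
If $K=\{0\}$, then $\Theta=p(1+\|x\|)$, and Lemma~\ref{L7} with $\kappa=1$
proves Theorem~\ref{T1}(i).

In general, \eqref{Theta} and \eqref{mass} bound the error term in \eqref{two}
by $\eta J^{0,\delta}(a,b)+C\eta+Cp\|x\|$, where $\eta=Cp\log(e/p)$. If
$\eta<1$, Lemma~\ref{L7} with $\kappa=1\pm\eta$ and \eqref{bounded} give
\[
|V_\pm^{\eps,\delta}(x)-V_\pm^{0,\delta}(x)|\le C(\eta+p\|x\|).
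\]
If $\eta\ge1$, this inequality follows from \eqref{bounded} alone. Adding
Theorem~\ref{T2}(i) proves Theorem~\ref{T3}.
\end{proof}

\begin{remark}\label{nolog}
Suppose that $r(s)=O(|s|^{-\gamma})$ with $0<\gamma<1$. Then the first term in
Theorem~\ref{T3} may be replaced by $C'(1+\|x\|)\eps^{\gamma/(1+\gamma)}$, where
constants $C'$ may also depend on $A$ and $\gamma$. To see this, note that
\eqref{hp} holds for every $h\le1$ with $p=\min\{1,C'h^\gamma\}$. Let
\[
\Omega(h)=\int_0^\infty e^{-\lambda t}\|S(t)(I-S(h))\|\,dt\le2/\lambda .
\]
We have $2(I-S(h))=I-S(2h)+(I-S(h))^2$. Estimating the square as in
\eqref{split} gives $\Omega(h)\le\Omega(2h)/2+C'h^\gamma$, and iteration gives
$\Omega(h)\le C'h^\gamma$. For $Z=S*d\xi$ it follows that
$\|(I-B)Z\|_1+h\Var(BZ)\le C'h^\gamma\mu(\xi)$. This removes the logarithm from
Lemma~\ref{L4}. Now repeat the last proof with $h=\eps^{1/(1+\gamma)}$.
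\end{remark}

\section{Lower estimates}

The lower estimate for switching comes from resonance. By forcing at frequency
$s$, player 1 makes the state oscillate with amplitude of order $r(s)$ and
speed of order $|z_s|r(s)$. The running cost then requires player 2 to follow
this motion.

Let $U^1$ be a compact subset of the closed unit ball of $\E$, and let
$\phi:\E\to[-1,1]$ be $1$-Lipschitz. We denote by $\mathcal G(U^1,\phi)$ the
game in which $D^1$ and $U^2$ are singletons and
\[
K=\{0\},\qquad D^2=\{\pm1\},\qquad c^2=1,\qquad f=u^1,\qquad
k=\big(d^2\phi(y)\big)^+ .
\]
It satisfies (A1) and (A2) with $M=1$ and $L=0$. The initial state is $x=0$.

\begin{lemma}\label{L8}
In $\mathcal G(U^1,\phi)$ we have
$\lim_{\eps\downarrow0}V^\eps_\pm(0)=V_\pm^0(0)=0$.
\end{lemma}

\begin{proof}
The payoff is nonnegative. Fix $\eta>0$. On $[n\eta,(n+1)\eta)$, let player 2
use $d^2=-1$ if $\phi(y(n\eta))>0$, and $d^2=1$ otherwise. This rule is a
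strategy. It also defines a control, recursively in $n$, against any strategy
$\alpha$, because $y(n\eta)$ is then determined by $d^2$ on $[0,n\eta)$. By
compactness,
\[
\kappa(\eta)=\sup\{\|(S(\tau)-I)u\|:u\in U^1,\ 0\le\tau\le\eta\}\to0
\qquad(\eta\downarrow0).
\]
Also $\|y(t+\tau)-y(t)\|\le\eta+t\kappa(\eta)$ for $0\le\tau\le\eta$. Hence,
for $\eps\ge0$,
\[
0\le V_\pm^\eps(0)\le\frac\eta\lambda+\frac{\kappa(\eta)}{\lambda^2}
+\frac\eps{1-e^{-\lambda\eta}} .
\]
Let $\eps\downarrow0$ and then $\eta\downarrow0$.
\end{proof}

\begin{lemma}\label{L9}
Put $c_0=e^{-7}$, and let $0<\eps\le\eps_0$ and $0<\theta\le1$. There are a
number $R\in(0,\theta]$, a compact set $U\subset\{u\in\E:\|u\|\le\theta\}$ and
a $1$-Lipschitz function $\phi_0$ with $|\phi_0|\le c_0R/4$ such that the
following holds. If $U\subset U^1$ and $\phi=\phi_0$ on the shell
$\Sigma=\{y:c_0R\le\|y\|\le2R\}$, then $V_\pm^\eps(0)\ge c\,\theta P(\eps)$ in
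$\mathcal G(U^1,\phi)$.
\end{lemma}

\begin{proof}
\emph{Step 1: the control of player 1.} Choose $s$ such that, with $z=z_s$ and
$r=r(s)$,
\[
q:=\min\big\{r,\sqrt{\eps|z|r}\big\}\ge P(\eps)/2 .
\]
Lemma~\ref{L1} gives $q\ge\sqrt\eps/4$, so $|z|r\ge1/16$. Choose a unit vector
$v$ in the complexification such that $g=(z+A)^{-1}v$ has norm at least $r/2$.
Then
\[
\|Ag\|\le1+|z|r\le17|z|r .
\]
Let $w\in\E$ be the unit vector in the direction of the longer of the real and
imaginary parts of $g$. Extending $\langle\cdot,w\rangle$ complex linearly, we
have $|\langle g,w\rangle|\ge r/3$. After multiplying $v$ by a constant of
modulus one, we may assume that $ze^{5is}\langle g,w\rangle>0$. Put
\[
R=\theta r,\qquad\nu=\frac{c_0\theta q}{4\pi},\qquad
\phi_0(y)=\nu\sin\frac{\langle y,w\rangle}\nu,\qquad
U=\{\theta\re(\zeta v):\zeta\in\mathbb C,\ |\zeta|\le1\}.
\]
Let player 1 use $u^1(t)=c_0\theta\re(e^{zt}v)$ for $t\le7$, and $u^1=0$
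afterwards. This control is also a constant strategy. So it suffices to bound
the payoff from below for every $d^2$. On $[0,7]$ we have
\[
y(t)=c_0\theta\re\big(e^{zt}g-S(t)g\big),\qquad\|y(t)\|\le2R .
\]

\emph{Step 2: intervals of fast motion.} The function
$\chi(t)=\langle y(t),w\rangle$ satisfies
\[
\dot\chi(t)=c_0\theta\Big(e^t|z|\,|\langle g,w\rangle|\cos\big(s(t-5)\big)
+\re\langle S(t)Ag,w\rangle\Big).
\]
Consider the intervals of length $1/|z|$ that begin at the points
$5+2\pi j/|s|$, for integers $0\le j\le|s|/(2\pi)$. If $s=0$, take only the
interval $[5,6]$. These intervals are disjoint and lie in $[5,7]$. Their number
is at least $\max\{1,|s|/(2\pi)\}\ge|z|/9$. On each of them the cosine is at
least $\cos1>1/2$. Since $e^5/6-17>6$, on each of them
\[
6c_0R|z|\le\dot\chi\le2R|z| .
\]

Thus $\chi$ maps each interval increasingly onto an interval of length at least
$6c_0R$. The image contains an interval of length $2c_0R$ that does not meet
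$(-c_0R,c_0R)$. This in turn contains at least $4r/q-2\ge2r/q$ periods
$[2\pi\nu n,2\pi\nu(n+1)]$ with $n\in\mathbb Z$. Taking preimages, we obtain at
least $2|z|r/(9q)$ subintervals of $[5,7]$ with disjoint interiors. On each of
them $y(t)\in\Sigma$, and $\chi/\nu$ runs through a full period of the sine.

\emph{Step 3: the payoff.} Consider one of these subintervals. If $d^2$ jumps
in its interior, player 2 pays $\eps$ before discounting. If not, the integral
of $k$ over the subinterval is at least
\[
\frac{\nu^2}{2R|z|}\int_0^{2\pi}(\pm\sin\tau)^+\,d\tau=\frac{\nu^2}{R|z|}.
\]
The payoff is therefore at least
\[
e^{-7\lambda}\,\frac{2|z|r}{9q}\min\Big\{\eps,\frac{\nu^2}{R|z|}\Big\}
\ge c\min\Big\{\frac{\eps|z|r}q,\theta q\Big\}=c\,\theta q ,
\]
where the last step uses $q^2\le\eps|z|r$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T1}(ii) and (iii)]
For (ii), apply Lemmas~\ref{L8} and \ref{L9} with $\theta=1$, $U^1=U$ and
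$\phi=\phi_0$.

For (iii), start with $\theta_1=1$. Given $\theta_n$, choose
$\eps_n\le\eps_0/n$ with $\theta_nP(\eps_n)\ge n\psi(\eps_n)$. Let
$R_n,U_n,\phi_n,\Sigma_n$ be given by Lemma~\ref{L9} for $\eps_n$ and
$\theta_n$, and put $\theta_{n+1}=c_0R_n/4$. Then $\theta_n\to0$, so
$U^1=\{0\}\cup\bigcup_nU_n$ is compact. If $y\in\Sigma_n$ and $y'\in\Sigma_m$
with $m>n$, then $\|y'\|\le c_0R_n/2$. Hence
\[
|\phi_n(y)-\phi_m(y')|\le c_0R_n/2\le\|y-y'\| .
\]
So the function equal to $\phi_n$ on $\Sigma_n$ is $1$-Lipschitz on
$\bigcup_n\Sigma_n$. By McShane's extension theorem and truncation, it extends
to a $1$-Lipschitz function $\phi:\E\to[-1,1]$. In $\mathcal G(U^1,\phi)$ we
have $V_\pm^{\eps_n}(0)\ge cn\psi(\eps_n)$ for all $n$. Lemma~\ref{L8}
completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{Cor}]
By Theorem~\ref{T1}, $\psi$ is a switching rate if and only if $P=O(\psi)$.

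(i) Suppose that $r(s)=O(|z_s|^{-\gamma})$. In the definition of $P$, use the
first entry of the minimum when $|z_s|\ge\eps^{-1/(1+\gamma)}$, and the second
otherwise. This gives $P(\eps)=O(\eps^{\gamma/(1+\gamma)})$. Conversely, the
definition of $P$ gives $r(s)\le P(r(s)/|z_s|)$. So this bound on $P$ implies
$r(s)^{1+\gamma}=O\big((r(s)/|z_s|)^\gamma\big)$, that is,
$r(s)=O(|z_s|^{-\gamma})$.

(ii) A contraction semigroup is analytic if and only if $r(s)=O(1/|s|)$
\cite[\S3.7]{ABHN}. The second claim follows from Lemma~\ref{L1}.

(iii) For every $\sigma\ge1$,
\[
\limsup_{|s|\to\infty}r(s)\le P(\eps)
\le\max\Big\{\sqrt{\eps\sigma},\ \sup_{|z_s|\ge\sigma}r(s)\Big\}.
\]
Hence $P(\eps)\to0$ if and only if $r(s)\to0$. You's theorem \cite{You} states
that an exponentially stable semigroup on a Hilbert space is norm continuous
for $t>0$ if and only if the resolvent of its generator tends to zero in norm
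along the imaginary axis. Apply it to $e^{-t}S(t)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T2}(ii)]
Let $\E=L^2(\R;\ell^2)\times\R$ and
$S(t)(y_1,y_0)=(y_1(\cdot-t),e^{-t}y_0)$. Let $(\theta_n)_{n\ge1}$ be a
nonnegative unit vector in $\ell^2$, and put
\[
\eta_n=2^{-n},\qquad
v=\Big(\big(\theta_n\eta_n^{-1/2}1_{[0,\eta_n]}\big)_{n\ge1},\,1\Big)\in\E .
\]
Let all $U^i$ and $D^i$ be singletons. Take $K=\{\rho v:\rho\ge0\}$,
$l(\rho v)=\rho$, $f\equiv-v$ and
\[
k(y)=\min\{\|y_1\|,1\}+(\lambda+1)\min\{y_0^-,1\}.
\]
Then (A1) and (A2) hold with the stated constants. Both values equal the
infimum of the payoff over $\xi$.

Start at $x=0$ and write $\xi_j=\rho_jv$. Then $y_0\ge-1$ and
\[
(\lambda+1)\int_0^\infty e^{-\lambda t}y_0\,dt
=-\frac1\lambda+\sum_je^{-\lambda\tau_j}\rho_j .
\]
Therefore
\[
J^{0,\delta}=\frac1\lambda+\delta N(\xi)
+\int_0^\infty e^{-\lambda t}\big(\min\{\|y_1\|,1\}+(\lambda+1)y_0^+\big)\,dt .
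\]
If the impulse $v/m$ is applied at the times $j/m$, $j\ge1$, then $y(t)$ is the
error of a Riemann sum for $\int_0^tS(t-\tau)v\,d\tau$. It tends to zero as
$m\to\infty$, and $y_0^+(t)\le t$. By dominated convergence,
$V^{0,0}_\pm(0)=1/\lambda$.

Now fix $n$ and $t\in[1,2]$. Without impulses, the $n$th component of $y_1(t)$
equals $-\theta_n\sqrt{\eta_n}$ on $[\eta_n,1]$, an interval of length at least
$1/2$. Each impulse alters this component on a set of measure at most $\eta_n$.
So if there are at most $1/(4\eta_n)$ impulses in $[0,2]$, then
$\|y_1(t)\|\ge\theta_n\sqrt{\eta_n}/2$ for all $t\in[1,2]$. Otherwise
$N(\xi)\ge e^{-2\lambda}/(4\eta_n)$. Choose $n$ with
$\delta^{2/3}/4<\eta_n\le\delta^{2/3}/2$. Then
\[
V_\pm^{0,\delta}(0)-V_\pm^{0,0}(0)
\ge e^{-2\lambda}\min\Big\{\frac{\theta_n\sqrt{\eta_n}}2,\frac\delta{4\eta_n}\Big\}
\ge\frac{e^{-2\lambda}}4\,\theta_n\delta^{1/3}.
\]
For the first claim, take $\theta_n=1$ for this $n$. For the second, take
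$\theta_j=\sqrt6/(\pi j)$ for all $j$, and note that $n\le2\log(e/\delta)$.
\end{proof}

\section{Conclusions}

In finite dimensions a switching charge and an impulse charge both obey the
square root bound. For the Hilbert space game of \cite{SD} with separated data,
they behave differently. The worst-case price of switching has order $P(\eps)$,
which need not tend to zero. The price of impulses is always
$O(\delta^{1/3})$.

For one player, the first order estimate of Hante and Sager \cite{HS} rests on
the following hypothesis.

\medskip\noindent
(HS) Along the optimal relaxed trajectory $(y^*,u^*)$, and for each mode $d$,
the map $\tau\mapsto S(t-\tau)f(y^*(\tau),u^*(\tau),d)$ is piecewise $H^1$ with
uniformly bounded derivative.

\medskip\noindent
Their estimate is uniform in time and is stated in Banach spaces. Ours concerns
integral payoffs in Hilbert spaces. In that setting Theorem~\ref{T1} needs no
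hypothesis on optimal trajectories, allows an opponent, and has a matching
lower bound for every contraction semigroup. It also shows that the rate
$\sqrt\eps$ fails for some game whenever the semigroup is not analytic.

Two points remain unsettled. Outside the case of Remark~\ref{nolog}, we do not
know whether the logarithm in Theorem~\ref{T3} is needed. We have also not found
the exact price of impulses for each individual semigroup:
Theorem~\ref{T2}(ii) shows only that $1/3$ is the best exponent valid for all
of them.

\end{document}
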